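# Deterministic one-pass truncated SVD from entries in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Summary**

Deterministic one-pass methods for the truncated singular value decomposition (SVD) read a matrix by rows, columns, or blocks. This paper treats an $n\times N$ matrix, $n\le N$, whose entries have $O(\log N)$ bits and arrive once each in arbitrary order. The goal is a rank-$r$ approximation whose Frobenius error is at most $1+\varepsilon$ times the optimum, plus one unit of input precision. We give a deterministic method that needs no knowledge of the order and uses $\widetilde O(N\sqrt{nr}/\varepsilon)$ bits of memory. If the order is known in advance, whatever it is, $\widetilde O(Nr/\varepsilon^2)$ bits suffice. Both methods take exponential time. A third method runs in polynomial time, retains $\widetilde O(Nn^{3/4}r^{1/4}/\varepsilon^{1/2})$ bits between arrivals, accepts any order, and allows zero entries to be omitted. It uses a fixed seed. Almost every seed works for all inputs simultaneously, but no explicit one is given.

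**KEYWORDS**

deterministic algorithms, low-rank approximation, singular value decomposition, streaming data

## 1 | INTRODUCTION

Shishkin, Shalaginov, and Bopardikar [1] describe a deterministic truncated SVD that is one-pass in the sense that no entry of the matrix is read twice. Their method processes the entries in groups of whole columns. This paper asks whether such a grouping is necessary. If the entries arrive once each in arbitrary order, can a deterministic method obtain a nearly optimal truncated SVD without storing the matrix?

Existing methods leave this question open.

- Frequent Directions [2,3] is deterministic and finds a $(1+\varepsilon)$-optimal subspace with $O(Nr/\varepsilon)$ stored numbers, but it needs whole rows. Hierarchical methods [1,4,5] need whole submatrices.
- Randomized linear sketches [6,7] accept any order. The method of [7] uses $O(Nr/\varepsilon)+\mathrm{poly}(r/\varepsilon)$ words and may fail with some probability. Fixing a good sketch does not remove the failures. A fixed linear map that gives constant-factor Frobenius error for all real matrices needs $\Omega(nN)$ measurements [8].
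- Deterministic sparsification [9–11] gives errors that scale with the size of the entries. Such errors can be arbitrarily large compared with the optimal rank-$r$ error.

We know of no earlier deterministic one-pass method with constant-factor error and memory polynomially smaller than $nN$ for arbitrary orders, even at fixed rank. We construct three, for entries of $O(\log N)$ bits. Each achieves the factor $1+\varepsilon$, up to one unit of input precision.

| Order of entries | Zeros may be omitted | Memory in bits | Time | Result |
|---|---|---|---|---|
| arbitrary, unknown | no | $\widetilde O(N\sqrt{nr}/\varepsilon)$ | exponential | Theorems 1 and 2 |
| arbitrary, known in advance | yes | $\widetilde O(Nr/\varepsilon^2)$ | exponential | Theorem 3 |
| arbitrary, unknown | yes | $\widetilde O(Nn^{3/4}r^{1/4}/\varepsilon^{1/2})$ | polynomial, given a fixed seed | Theorem 4 |

The first line is the main result. A natural approach is to subtract a running approximation from each incoming entry and to summarize only the residual. The subtracted values must be added back at the end. When the order is unknown, this seems to require remembering, for every position, which approximation was current when its entry arrived.

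Our method avoids that record. It fixes the value to be subtracted at a position *before* the entry arrives and never changes it. The values are chosen by a weighted vote among low-rank candidates. Candidates that disagree with an observed entry lose weight, whereas candidates that disagree with a fixed value *gain* weight. The second rule prevents the best candidate from being outvoted too often.

Several ingredients are standard. Weighted voting with abstentions comes from online learning [12,13]. The residual is summarized by deterministic halving [14,15], and the answer is selected by pairwise comparisons, as in density estimation [16]. For a known order, we use a merge tree like that of [1]. Its truncation step is replaced by a greedy decomposition in the style of [17], which preserves distances up to an offset, as in [18]. The polynomial-time method combines coding with side information [19], streaming graph sparsification [10,11], and Lepskii's stopping rule [20].

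The results are theoretical, and no numerical experiments are reported. Bold capitals denote matrices, $X_e$ is the entry of $\boldsymbol X$ at position $e$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The symbol $\widetilde O$ hides powers of $\log N$.

Section 2 describes the main method. Sections 3 and 4 bound its memory and its error. Section 5 treats known orders, Section 6 gives the polynomial-time method, and Section 7 concludes.

## 2 | METHOD DESCRIPTION

Let $\boldsymbol X\in\mathbb R^{n\times N}$ and $1\le r\le n\le N$, and put $d=nN$. The entries belong to $\mathcal Y=u\mathbb Z\cap[-1,1]$, where the precision $u$ is a power of two with $N^{-O(1)}\le u\le1/4$. The input is a sequence of pairs $(e,X_e)$ in which every position occurs exactly once.

Let $0<\varepsilon\le1$. We may assume that $\varepsilon$ is a power of two. We seek matrices $\boldsymbol U,\boldsymbol V$ with $r$ orthonormal columns and a diagonal matrix $\boldsymbol Q$ such that

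$$\|\boldsymbol X-\boldsymbol U\boldsymbol Q\boldsymbol V^T\|_F\le(1+\varepsilon)\tau+u,\qquad \tau=\min_{\operatorname{rank}\boldsymbol L\le r}\|\boldsymbol X-\boldsymbol L\|_F.\tag{1}$$

It is enough to find a matrix of rank at most $r$ in any factored form. Two QR factorizations and an $r\times r$ SVD then give $\boldsymbol U,\boldsymbol Q,\boldsymbol V$.

*Memory* means the number of bits retained between arrivals, and the answer is computed from the bits retained at the end. For Theorems 1 and 3, we also bound the scratch space needed to produce the factored form.

**Candidates.** Let $\xi$ be the largest power of two not exceeding $u/(8N^3)$. Let $\mathcal H$ be the list of all products $\boldsymbol A\boldsymbol B^T$, where $\boldsymbol A\in\mathbb R^{n\times r}$ and $\boldsymbol B\in\mathbb R^{N\times r}$ have entries in $\xi\mathbb Z\cap[-N,N]$. This list is enumerated when needed and is never stored. We have

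$$\ln|\mathcal H|\le k:=\lceil(n+N)r\ln(2N/\xi+1)\rceil=O(Nr\log N).$$

Let $\boldsymbol H^*$ be a member of $\mathcal H$ nearest to $\boldsymbol X$. Then

$$\|\boldsymbol X-\boldsymbol H^*\|_F\le\bar\tau:=\tau+u/4,\qquad u/4\le\bar\tau\le2\sqrt d.\tag{2}$$

To see this, write a best rank-$r$ approximation as $(\boldsymbol X\boldsymbol B)\boldsymbol B^T$ with $\boldsymbol B^T\boldsymbol B=\boldsymbol I$. Round both factors toward zero to multiples of $\xi$. Each entry of the product changes by at most $2N^2\xi$, so the Frobenius norm of the change is at most $u/4$.

An error of at most $(1+\varepsilon)\bar\tau$ implies (1). Throughout the paper we assume

$$\varepsilon^2d\ge k.\tag{3}$$

Otherwise, storing $\boldsymbol X$ already meets all the memory bounds claimed.

**Parameters.** Set

$$q=\lceil\varepsilon\sqrt{d/k}\rceil,\qquad\gamma=\frac{qk}{d},\qquad\delta=\frac{\varepsilon}{56\sqrt q}.\tag{4}$$

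For the summary of the residual, set

$$J=\lfloor\log_2d\rfloor+1,\qquad P=2\log_2(1/u)+4,\qquad\kappa=2k+\lceil\ln 8d\rceil,$$

and let $s$ be the least even integer with $s\ge4J^4P\kappa/\delta^2$.

Let $\mathcal W$ be the set of nonzero differences of two candidates. For $a=1,\dots,d$, put $\beta_a=2\sqrt{\kappa a/s}$. For $\boldsymbol W\in\mathcal W$, let $f_{\boldsymbol W,a}(e)$ be $W_e$ clipped to $[-c,c]$, where $c$ is the power of two satisfying

$$\|\boldsymbol W\|_F\le c\beta_a<2\|\boldsymbol W\|_F.\tag{5}$$

Let $\mathcal F$ consist of all the functions $f_{\boldsymbol W,a}$ and their squares. Then $|\mathcal F|\le2d\exp(2k)$.

**Runs.** Since $\bar\tau$ is unknown, the method performs $O(\log N)$ runs side by side. There is one run for each power of two $\theta$ with $u/4\le\theta\sqrt k<4\sqrt d$. That run uses the loss

$$\ell(z)=\min(z^2/\theta^2,1).$$

In each run, a position is *open*, *fixed*, or *recorded*. Initially all positions are open, and every candidate has weight $w(\boldsymbol H)=1$. The risk of a value $y$ at position $e$ is

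$$\rho(e,y)=\frac{\sum_{\boldsymbol H}w(\boldsymbol H)\,\ell(H_e-y)}{\sum_{\boldsymbol H}w(\boldsymbol H)}.$$

An open position is *predictable* if $\min_{y\in\mathcal Y}\rho(e,y)\le\gamma$. Each run starts with Step I, before any entry arrives.

**I. Sweep.** Perform rounds as follows, numbering them consecutively throughout the run.

In round $t$, let $F_t$ consist of the first $q$ predictable positions in lexicographic order, or all of them if there are fewer. Fix each $e\in F_t$, and let $G_e$ be the least $y\in\mathcal Y$ that minimizes $\rho(e,y)$.

If $F_t\ne\emptyset$, define for a representative $e_t\in F_t$

$$a_t(\boldsymbol H)=\frac1q\sum_{e\in F_t}\ell(H_e-G_e),\qquad b_t(\boldsymbol H)=\frac{|F_t|}{q}\,\ell(H_{e_t}-G_{e_t}).\tag{6}$$

Choose the first representative that minimizes

$$\Psi_t=\sum_{\boldsymbol H}\prod_{t'\le t}\Big(1+\frac{a_{t'}(\boldsymbol H)-b_{t'}(\boldsymbol H)}2\Big),\tag{7}$$

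and multiply every weight $w(\boldsymbol H)$ by $1+b_t(\boldsymbol H)$. For an empty round, put $a_t=b_t=0$.

The sweep ends after the first round with $|F_t|<q$.

**II. Arrival of $(e,X_e)$.** There are three cases.

- If $e$ is open, record it together with $X_e$. Multiply every weight by $1-\ell(H_e-X_e)/2$, and perform a sweep.
- If $e$ is fixed and $|X_e-G_e|>\theta$, store $(e,X_e)$ as an *outlier*.
- Otherwise, pass the residual $R_e=X_e-G_e$ to Step III.

In the first two cases, put $R_e=0$. Abandon the run if it has more than $12d/q$ recorded positions or more than $46qk$ outliers.

**III. Summary of the residual.** Maintain $\|\boldsymbol R\|_F^2$ exactly. The signs and binary digits of the residuals give a decomposition

$$\boldsymbol R=\sum_{p=1}^Pv_p\boldsymbol 1_{\Omega_p},\qquad\sum_pv_p^2|\Omega_p|\le\|\boldsymbol R\|_F^2.\tag{8}$$

Here $v_p$ ranges over $\pm u,\pm2u,\pm4u,\dots,\pm2$, and $\boldsymbol 1_\Omega$ is the indicator matrix of $\Omega$.

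For each $p$, keep buffers numbered $0,\dots,J-1$, each with room for $s$ positions. Insert every new element of $\Omega_p$ into buffer $0$. When buffer $j$ is full, with contents $C$, find the first subset $C'\subset C$ of size $s/2$ such that

$$\Big|2\sum_{e\in C'}g(e)-\sum_{e\in C}g(e)\Big|\le2\Big(\kappa\sum_{e\in C}g(e)^2\Big)^{1/2}\quad\text{for all }g\in\mathcal F.\tag{9}$$

Move $C'$ to buffer $j+1$ and empty buffer $j$.

At the end of the pass, let $C_{p,j}$ be the contents of the buffers. For $\boldsymbol W\in\mathcal W$, define

$$\widehat R(\boldsymbol W)=\sum_{p:\,\Omega_p\ne\emptyset}v_p\sum_j2^j\sum_{e\in C_{p,j}}f_{\boldsymbol W,|\Omega_p|}(e),\tag{10}$$

and put $\widehat R(\boldsymbol 0)=0$. The sizes $|\Omega_p|$ are kept in counters.

**IV. Selection.** Among the surviving runs, take one with the least $\|\boldsymbol R\|_F$, and put $\eta=\delta\|\boldsymbol R\|_F$. The matrix $\boldsymbol X-\boldsymbol R$ is available: it equals $X_e$ at recorded positions and outliers, and $G_e$ elsewhere. For two candidates with difference $\boldsymbol W=\boldsymbol H-\boldsymbol H'$, define

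$$\widehat D(\boldsymbol H,\boldsymbol H')=\|\boldsymbol H\|_F^2-\|\boldsymbol H'\|_F^2-2\langle\boldsymbol X-\boldsymbol R,\boldsymbol W\rangle-2\widehat R(\boldsymbol W).$$

Return the first $\boldsymbol H$ such that

$$\widehat D(\boldsymbol H,\boldsymbol H')\le2\eta\|\boldsymbol H-\boldsymbol H'\|_F\quad\text{for all }\boldsymbol H'\in\mathcal H.\tag{11}$$

*Remark 1.*

- The weights, the states of the positions, and the values $G_e$ are not stored in full. They are recomputed from a short log (Lemma 1).
- Section 4 shows that the subset in (9), a surviving run, and a candidate satisfying (11) always exist.

## 3 | ASYMPTOTIC MEMORY COST OF THE ALGORITHM

**Theorem 1.** *For every matrix with entries in $\mathcal Y$ and every order of its $nN$ entries, the method of Section 2 uses $\widetilde O(N\sqrt{nr}/\varepsilon)$ bits, including scratch space.*

We first describe the log of a run. It lists the following items in chronological order:

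- for each recorded position, the pair $(e,X_e)$;
- for each nonempty round, the last position of $F_t$, the number $|F_t|$, and the pair $(e_t,G_{e_t})$.

**Lemma 1.** *The log has $O(d/q)$ items of $O(\log N)$ bits each. Every weight, state, value $G_e$, and sum $\Psi_t$ can be computed from it exactly, using $O((d/q)\log N+k)$ bits of scratch space.*

*Proof.* A run that has not been abandoned has at most $12d/q$ recorded positions. The sets $F_t$ are disjoint, so at most $d/q$ rounds have $|F_t|=q$. Each sweep has one further round, and there are at most $12d/q+1$ sweeps. This bounds the number of items.

Each item specifies the factor by which it multiplies $w(\boldsymbol H)$. The weight of a given candidate at any past time is therefore a product over an initial part of the log. Summing over the candidates gives every past risk $\rho(e,y)$.

To find the state of $e$, scan the log. The position stays open until the first item that either records it, or is a round with both of the following properties:

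- $e$ does not come after the last position of $F_t$;
- $\min_y\rho(e,y)\le\gamma$ under the weights at the start of that round.

In the second case $e\in F_t$, and the same weights give $G_e$. We can thus enumerate each $F_t$ and evaluate (6) and (7).

All factors are rational numbers of $O(\log N)$ bits with a common denominator. Their products and the sums of these products have $O((d/q)\log N+k)$ bits. The loops above are nested to a constant depth, and the index of a candidate takes $O(k)$ bits. □

*Proof of Theorem 1.* In one run, the log takes $\widetilde O(d/q)$ bits and the outliers take $\widetilde O(qk)$ bits. The buffers hold at most $PJs=\widetilde O(qk/\varepsilon^2)$ positions.

The search in (9) enumerates subsets of one buffer and members of $\mathcal F$. The search in (11) enumerates pairs of candidates. Square roots occur only in comparisons and can be removed by squaring. Together with Lemma 1, this bounds the total space of a run by

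$$\widetilde O\Big(\frac dq+\frac{qk}{\varepsilon^2}\Big).$$

By (3) and (4), $\varepsilon\sqrt{d/k}\le q\le2\varepsilon\sqrt{d/k}$. Both terms are therefore $\widetilde O(\sqrt{kd}/\varepsilon)=\widetilde O(N\sqrt{nr}/\varepsilon)$. There are $O(\log N)$ runs. □

## 4 | ACCURACY

**Theorem 2.** *For every matrix with entries in $\mathcal Y$ and every order of its $nN$ entries, the method of Section 2 returns a matrix of rank at most $r$ that satisfies (1).*

**Corollary 1.** *For fixed $r$ and $\varepsilon$, an approximation (1) of an $n\times n$ matrix with entries in $\mathcal Y$ can be found deterministically with $\widetilde O(n^{3/2})$ bits, in one pass over all entries in any order.*

The proof uses two lemmas. The first shows that the fixed values are accurate, although they are chosen before the entries are seen.

**Lemma 2.** *The run with $\bar\tau\le\theta\sqrt k<2\bar\tau$ is never abandoned, and its residual satisfies $\|\boldsymbol R\|_F\le14\sqrt q\,\bar\tau$.*

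*Proof.* This run exists by (2). Consider it with the abandonment rule switched off, and let $S$ be its number of recorded positions. By (2),

$$\sum_e\ell(H^*_e-X_e)\le\bar\tau^2/\theta^2\le k.\tag{12}$$

We first bound the total weight from above. Round $t$ multiplies it by at most $1+\gamma|F_t|/q$, because $e_t$ is predictable. All rounds together therefore multiply it by at most $\exp(\gamma d/q)=\exp(k)$.

Suppose that $e$ is still open after a sweep. The last round of that sweep fixed all predictable positions, so at its start $\rho(e,y)>\gamma$ for every $y\in\mathcal Y$. That round multiplies each weight by a number in $[1,2]$. Hence $\rho(e,y)>\gamma/2$ for every $y\in\mathcal Y$ after the sweep. The weights do not change until the next position is recorded. Each recording therefore multiplies the total weight by

$$1-\rho(e,X_e)/2\le\exp(-\gamma/4).$$

The initial total weight is at most $\exp(k)$, so the final one is at most $\exp(2k-\gamma S/4)$.

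Next we bound the weight of $\boldsymbol H^*$ from below. Write $a_t^*=a_t(\boldsymbol H^*)$ and $b_t^*=b_t(\boldsymbol H^*)$. For $x\in[0,1]$, we have $\ln(1+x)\ge x/2$ and $\ln(1-x/2)\ge-x$. By (12), the final weight satisfies

$$\ln w(\boldsymbol H^*)\ge\tfrac12\sum_tb_t^*-k.$$

Comparing the two bounds gives $\frac12\sum_tb_t^*+\gamma S/4\le3k$. Thus

$$S\le\frac{12k}\gamma=\frac{12d}q,\qquad\sum_tb_t^*\le6k.\tag{13}$$

It remains to pass from the representatives to all fixed positions. The average of $b_t(\boldsymbol H)$ over the choices of $e_t$ is $a_t(\boldsymbol H)$. The minimizing choice therefore gives $\Psi_t\le\Psi_{t-1}$, and so $\Psi_t\le\Psi_0\le\exp(k)$. All terms of (7) are positive, so this bound also holds for the term of $\boldsymbol H^*$.

For $a,b\in[0,1]$, the inequality $\ln(1+x)\ge x-x^2$ on $[-\frac12,\frac12]$ gives

$$\ln\Big(1+\frac{a-b}2\Big)\ge\frac{a-b}2-\frac{a+b}4=\frac{a-3b}4.$$

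Hence $\sum_t(a_t^*-3b_t^*)\le4k$. By (13), $\sum_ta_t^*\le22k$, which means that

$$\sum_{e\text{ fixed}}\ell(H_e^*-G_e)\le22qk.$$

Since $\ell(x+y)\le2\ell(x)+2\ell(y)$, this and (12) imply

$$\sum_{e\text{ fixed}}\ell(X_e-G_e)\le46qk.\tag{14}$$

Each outlier contributes $1$ to (14). Thus, by (13) and (14), the abandonment rule never applies. Every other fixed position contributes $R_e^2/\theta^2$, so

$$\|\boldsymbol R\|_F^2\le46qk\theta^2\le184q\bar\tau^2.\qquad\square$$

**Lemma 3.** *Step III can always be carried out, and for all $\boldsymbol W\in\mathcal W$,*

$$|\widehat R(\boldsymbol W)-\langle\boldsymbol R,\boldsymbol W\rangle|\le\delta\|\boldsymbol R\|_F\|\boldsymbol W\|_F.$$

*Proof.* To show that $C'$ exists, split $C$ into pairs and keep one element of each pair at random. The difference in (9) is then a sum of independent random signs whose squared coefficients total at most $2\sum_Cg^2$. By Hoeffding's inequality, (9) fails for a given $g$ with probability at most $2\exp(-\kappa)$. Since $2|\mathcal F|\exp(-\kappa)\le1/2$, some choice works for all $g$.

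Fix a nonempty set $\Omega=\Omega_p$, and let $A_j$ be the set of positions that ever enter its buffer $j$. Then $|A_j|\le|\Omega|/2^j$. In particular, the last buffer never fills, and buffer $j$ is halved at most $|\Omega|/(2^js)$ times.

Put $\beta=\beta_{|\Omega|}$. Sum (9) over the halvings of buffer $j$ and apply the Cauchy–Schwarz inequality. For every $g\in\mathcal F$,

$$\Big|2^{j+1}\sum_{A_{j+1}}g-2^j\sum_{A_j\setminus C_{p,j}}g\Big|\le\beta\Big(2^j\sum_{A_j}g^2\Big)^{1/2}.\tag{15}$$

Let $f=f_{\boldsymbol W,|\Omega|}$, with clipping level $c$, and put $m_j=2^j\sum_{A_j}f^2$. Apply (15) to $g=f^2$. Using $f^4\le c^2f^2$ and (5), we obtain

$$m_{j+1}\le m_j+\beta c\sqrt{m_j}\le\big(\sqrt{m_j}+\|\boldsymbol W\|_F\big)^2.$$

Since $m_0\le\|\boldsymbol W\|_F^2$, it follows that $\sqrt{m_j}\le(j+1)\|\boldsymbol W\|_F$.

Now apply (15) to $g=f$ and sum over $j=0,\dots,J-2$. The sums telescope, giving

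$$\Big|\sum_j2^j\sum_{C_{p,j}}f-\sum_\Omega f\Big|\le\frac{J(J-1)}2\,\beta\|\boldsymbol W\|_F.$$

Clipping changes the sum over $\Omega$ by at most

$$\sum_{|W_e|>c}|W_e|\le\|\boldsymbol W\|_F^2/c\le\beta\|\boldsymbol W\|_F.$$

The total error for $\Omega_p$ is therefore at most $2J^2\sqrt{\kappa|\Omega_p|/s}\,\|\boldsymbol W\|_F$.

Finally, (8) gives $\sum_p|v_p|\sqrt{|\Omega_p|}\le\sqrt P\,\|\boldsymbol R\|_F$. The error of (10) is thus at most $2J^2\sqrt{P\kappa/s}\,\|\boldsymbol R\|_F\|\boldsymbol W\|_F$, and the choice of $s$ completes the proof. □

*Proof of Theorem 2.* By Lemma 2, some run survives, and the selected run has

$$\eta\le14\delta\sqrt q\,\bar\tau=\varepsilon\bar\tau/4.$$

Put $D(\boldsymbol H,\boldsymbol H')=\|\boldsymbol X-\boldsymbol H\|_F^2-\|\boldsymbol X-\boldsymbol H'\|_F^2$. By Lemma 3,

$$|\widehat D(\boldsymbol H,\boldsymbol H')-D(\boldsymbol H,\boldsymbol H')|\le2\eta\|\boldsymbol H-\boldsymbol H'\|_F.$$

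Since $D(\boldsymbol H^*,\boldsymbol H')\le0$ for all $\boldsymbol H'$, the candidate $\boldsymbol H^*$ satisfies (11). The method therefore returns some candidate $\boldsymbol H$. Taking $\boldsymbol H'=\boldsymbol H^*$ in (11) gives

$$D(\boldsymbol H,\boldsymbol H^*)\le4\eta\|\boldsymbol H-\boldsymbol H^*\|_F\le4\eta\big(\|\boldsymbol X-\boldsymbol H\|_F+\|\boldsymbol X-\boldsymbol H^*\|_F\big).$$

Hence $\|\boldsymbol X-\boldsymbol H\|_F\le\|\boldsymbol X-\boldsymbol H^*\|_F+4\eta\le(1+\varepsilon)\bar\tau$. □

## 5 | ORDER KNOWN IN ADVANCE

In this section, the method may look up the position that occupies any given place in the order. The order is part of the problem specification and is not counted as memory.

**Theorem 3.** *For every order known in advance, a deterministic one-pass method achieves (1) for all matrices with entries in $\mathcal Y$. It uses $O(Nr\varepsilon^{-2}\log^4N)$ bits, including scratch space. Zero entries may be omitted from the input.*

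A segment of the input need not be a submatrix, so it has no SVD. The following lemma supplies a substitute for truncation. We write $\|\cdot\|_\Omega$ and $\langle\cdot,\cdot\rangle_\Omega$ for the Frobenius norm and inner product restricted to a set of positions $\Omega$.

**Lemma 4.** *Let $\boldsymbol Y$ be given on an arbitrary set $\Omega$. Let $0<\alpha<1$ and $\omega=(1+\alpha)/(1-\alpha)$. There are a matrix $\boldsymbol G$, specified by at most $\alpha^{-2}+1$ candidates and signs, and a number $c\ge0$ such that*

$$\omega^{-1}\|\boldsymbol Y-\boldsymbol H\|_\Omega^2\le\|\boldsymbol G-\boldsymbol H\|_\Omega^2+c\le\omega\|\boldsymbol Y-\boldsymbol H\|_\Omega^2\quad\text{for all }\boldsymbol H\in\mathcal H.\tag{16}$$

*Proof.* Start with a candidate $\boldsymbol G$ nearest to $\boldsymbol Y$ on $\Omega$, and let $\nu$ be its distance. Make a replacement

$$\boldsymbol G\leftarrow\boldsymbol G\pm\alpha(\boldsymbol H-\boldsymbol G),\qquad\boldsymbol H\in\mathcal H,$$

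as long as one of them decreases $\|\boldsymbol Y-\boldsymbol G\|_\Omega^2$ by more than $\alpha^2\nu^2$. There are at most $\alpha^{-2}$ replacements.

At termination, put $c=\|\boldsymbol Y-\boldsymbol G\|_\Omega^2$. Expanding the squares for both signs shows that, for every $\boldsymbol H\in\mathcal H$,

$$2|\langle\boldsymbol Y-\boldsymbol G,\boldsymbol G-\boldsymbol H\rangle_\Omega|\le\alpha\big(\|\boldsymbol G-\boldsymbol H\|_\Omega^2+\nu^2\big).$$

Let $x=\|\boldsymbol G-\boldsymbol H\|_\Omega^2+c$ and $y=\|\boldsymbol Y-\boldsymbol H\|_\Omega^2$. The left-hand side equals $|y-x|$, and $\nu^2\le y$. Thus $|y-x|\le\alpha(x+y)$, which is (16). □

*Proof of Theorem 3.* Omitted zeros can be restored because the order is known. Let $K=\lceil\log_2d\rceil$, and let $\alpha$ be the largest power of two not exceeding $\varepsilon/(4K)$.

Arrange the entries, in order of arrival, as the leaves of a binary tree of height $K$. A leaf stores its entry. Once both children of a node are complete, let $\boldsymbol Y$ agree with each child's matrix on that child's positions. Apply Lemma 4, store the description of $\boldsymbol G$, and discard the children.

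Consider a node of height $j$ with set of positions $\Omega$. Let $C\ge0$ be the sum of the numbers $c$ in its subtree. Squared norms add over disjoint sets, so induction on (16) gives

$$\omega^{-j}\|\boldsymbol X-\boldsymbol H\|_\Omega^2\le\|\boldsymbol G-\boldsymbol H\|_\Omega^2+C\le\omega^j\|\boldsymbol X-\boldsymbol H\|_\Omega^2\quad\text{for all }\boldsymbol H\in\mathcal H.$$

Return a candidate nearest to the matrix at the root. Applying this estimate to that candidate and to $\boldsymbol H^*$ bounds the error by $\omega^K\bar\tau$. Since $\alpha\le1/4$,

$$K\ln\omega\le\frac{2K\alpha}{1-\alpha^2}\le\frac{8\varepsilon}{15}\le\ln(1+\varepsilon),$$

which proves (1).

At any time, $O(K)$ nodes are stored, each taking $O(k\alpha^{-2})$ bits. An entry of a stored matrix is a dyadic rational of $O(\alpha^{-2}\log N)$ bits and can be computed from its description. Norms over a segment are computed by enumerating its positions. The total space is $O(kK^3/\varepsilon^2)$. □

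## 6 | A POLYNOMIAL-TIME METHOD

The preceding methods enumerate $\mathcal H$. In this section, $\mathcal H$ appears only in the analysis. We count arithmetic operations, including rounding, and treat the SVD of a given matrix as a primitive of polynomial cost. Scratch space is only claimed to be polynomial.

**Theorem 4.** *There is a one-pass method, with a seed of $\widetilde O(Nr)$ bits, that performs polynomially many operations and retains*

$$\widetilde O\big(Nn^{3/4}r^{1/4}/\varepsilon^{1/2}\big)$$

*bits between arrivals. For given $n,N,r,\varepsilon,u$, all but a fraction $2^{-k}$ of the seeds have the following property. The method achieves (1) for every matrix with entries in $\mathcal Y$ and every order, even if zero entries are omitted.*

Once such a seed is fixed, the method is deterministic and has no failing input.

Put $\mu=(r/(\varepsilon^2n))^{1/4}$. By (3), $1/d\le\mu\le1$. Let $\theta_0$ be the least power of two with $\mu^{3/2}\theta_0\ge4$, and define

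$$\theta_t=2^{-t}\theta_0,\qquad\lambda_t=\mu^{3/2}\sqrt d\,\theta_t,\qquad\eta_t=\frac{\varepsilon\lambda_t}{36\sqrt r},\qquad m=\lceil12\mu d\rceil+2k.$$

We use the scales $t\ge0$ with $\lambda_t\ge u/2$. Their number is at most $\log_2(32N/u)\le k$.

The seed is a polynomial of degree less than $2k$ over the field with $M=2^{\lceil\log_2d\rceil}$ elements. Its values at $d$ distinct points define shifts $z_e\in\{0,1/M,\dots,(M-1)/M\}$. For a uniform seed, the shifts are uniform and $2k$-wise independent. For any matrix $\boldsymbol Y$, let $\boldsymbol Z_t(\boldsymbol Y)$ be the integer matrix with entries

$$\lfloor Y_e/\theta_t+z_e\rfloor.$$

**I. Pass.** Maintain two summaries at each scale.

The first consists of the sums $\sum_eZ_t(\boldsymbol X)_e\,e^a$ for $a=0,\dots,2m-1$. Here the positions are numbered $1,\dots,d$. The sums are taken modulo a prime of size $N^{O(1)}$ that exceeds both $d$ and $2/\theta_t+2$.

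The second is the sparse approximation $\widehat{\boldsymbol R}_t$ of Lemma 6 to the matrix

$$\boldsymbol R_t=\boldsymbol X-\theta_t\boldsymbol Z_t(\boldsymbol X).$$

A zero entry of $\boldsymbol X$ contributes to neither summary.

**II. Reconstruction.** Put $\boldsymbol L_0=\boldsymbol 0$, and process the scales $t=0,1,\dots$ as follows.

1. Look for a matrix that has the stored sums and differs from $\boldsymbol Z_t(\boldsymbol L_t)$, modulo the prime, in at most $m$ positions. There is at most one such matrix, and Reed–Solomon decoding finds it in polynomial time [21]. Stop if there is none.
2. Let $\boldsymbol Z$ be that matrix, written with residues of least absolute value. Put $\widehat{\boldsymbol X}_t=\theta_t\boldsymbol Z+\widehat{\boldsymbol R}_t$.
3. Stop if $\|\widehat{\boldsymbol X}_t-\widehat{\boldsymbol X}_{t'}\|_2>2\eta_{t'}$ for some $t'<t$. Otherwise, accept the scale and let $\boldsymbol L_{t+1}$ be the rank-$r$ truncated SVD of $\widehat{\boldsymbol X}_t$.

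Return the last truncated SVD computed.

**Lemma 5.** *For all but a fraction $2^{-k}$ of the seeds, the following holds for every input $\boldsymbol X$, every matrix $\boldsymbol L$, and every scale $t$. If $2\bar\tau\le\lambda_t$ and $\|\boldsymbol X-\boldsymbol L\|_F\le\lambda_t$, then $\boldsymbol Z_t(\boldsymbol X)$ and $\boldsymbol Z_t(\boldsymbol L)$ differ in at most $m$ positions.*

*Proof.* Fix $\boldsymbol H\in\mathcal H$ and $t$. Call $e$ *critical* if $H_e/\theta_t+z_e$ is within $\mu$ of an integer. This has probability at most $2\mu+1/M\le3\mu$.

Let $T$ be the number of critical positions, and let $T_0=\lfloor9\mu d\rfloor+2k$. By $2k$-wise independence,

$$\Pr(T\ge T_0)\le\frac{\mathbb E\binom T{2k}}{\binom{T_0}{2k}}\le\Big(\frac{3\mu d}{T_0-2k+1}\Big)^{2k}\le9^{-k}.$$

There are at most $k\exp(k)$ pairs $(\boldsymbol H,t)$, and $k\exp(k)9^{-k}\le2^{-k}$. Hence, for all but the stated fraction of seeds, $T<T_0$ for every pair.

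Fix such a seed and take $\boldsymbol H=\boldsymbol H^*$. If the two rounded matrices differ at a noncritical position, then $X_e$ or $L_e$ differs from $H_e^*$ by more than $\mu\theta_t$. We have $\|\boldsymbol X-\boldsymbol H^*\|_F\le\lambda_t/2$ and $\|\boldsymbol L-\boldsymbol H^*\|_F\le3\lambda_t/2$. The number of such positions is therefore at most

$$\frac{(1/4+9/4)\lambda_t^2}{\mu^2\theta_t^2}=\frac52\mu d.$$

Adding the critical positions gives at most $m$. □

**Lemma 6.** *A matrix $\widehat{\boldsymbol R}_t$ with $\|\widehat{\boldsymbol R}_t-\boldsymbol R_t\|_2\le\eta_t$ can be maintained deterministically in polynomial time, retaining $\widetilde O(\mu d)$ bits.*

*Proof.* For an entrywise nonnegative $n\times N$ matrix $\boldsymbol Y$, let

$$\Lambda_{\boldsymbol Y}(\boldsymbol x,\boldsymbol y)=\sum_{i,j}Y_{ij}(x_i-y_j)^2.$$

We use the theorem of Batson, Spielman, and Srivastava [10] in the following form. For $0<\zeta<1$, a deterministic polynomial-time algorithm finds a nonnegative $\boldsymbol Y'$, supported on $O(N/\zeta^2)$ of the nonzero positions of $\boldsymbol Y$, such that

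$$(1-\zeta)\Lambda_{\boldsymbol Y}\le\Lambda_{\boldsymbol Y'}\le(1+\zeta)\Lambda_{\boldsymbol Y}.\tag{17}$$

To obtain (17) in one pass, we follow [11] and merge the incoming entries along a binary tree of height at most $K=\lceil\log_2d\rceil$. At each merge, apply the theorem with accuracy $\zeta'$, the largest power of two not exceeding $\zeta/(4K)$. Round each retained weight up to a multiple of $\zeta'$ times its previous value.

Each merge changes the quadratic form by a factor in $[1-2\zeta',1+2\zeta']$. The sum of the $O(K)$ stored matrices therefore satisfies (17), and it has $\widetilde O(N/\zeta^2)$ nonzero entries.

Apply this to the positive and negative parts of $\boldsymbol R_t$, with $\zeta=\varepsilon\mu^{3/2}/(72\sqrt r)$. Their entries are dyadic numbers in $[0,\theta_t]$ with $O(\log N)$ bits, so all stored weights have $O(\log^2N)$ bits.

Let $\boldsymbol Y$ be either part. Since $4\boldsymbol x^T\boldsymbol Y\boldsymbol y=\Lambda_{\boldsymbol Y}(\boldsymbol x,-\boldsymbol y)-\Lambda_{\boldsymbol Y}(\boldsymbol x,\boldsymbol y)$, estimate (17) gives

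$$4|\boldsymbol x^T(\boldsymbol Y-\boldsymbol Y')\boldsymbol y|\le2\zeta\sum_{i,j}Y_{ij}(x_i^2+y_j^2)\le2\zeta\theta_t\big(N|\boldsymbol x|^2+n|\boldsymbol y|^2\big).$$

Taking $|\boldsymbol x|^2=n$ and $|\boldsymbol y|^2=N$ shows that $\|\boldsymbol Y-\boldsymbol Y'\|_2\le\zeta\theta_t\sqrt d=\eta_t/2$. The two parts together have error at most $\eta_t$. Finally, $N/\zeta^2=O(Nr/(\varepsilon^2\mu^3))=O(\mu d)$. □

**Lemma 7.** *If $\|\widehat{\boldsymbol X}-\boldsymbol X\|_2\le\eta$ and $\boldsymbol L$ is the rank-$r$ truncated SVD of $\widehat{\boldsymbol X}$, then $\|\boldsymbol X-\boldsymbol L\|_F\le\tau+3\sqrt r\,\eta$.*

*Proof.* Let $\boldsymbol X_r$ be a best rank-$r$ approximation of $\boldsymbol X$. Expand the inequality $\|\widehat{\boldsymbol X}-\boldsymbol L\|_F^2\le\|\widehat{\boldsymbol X}-\boldsymbol X_r\|_F^2$. Since $\boldsymbol L-\boldsymbol X_r$ has rank at most $2r$,

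$$\|\boldsymbol X-\boldsymbol L\|_F^2-\tau^2\le2\langle\widehat{\boldsymbol X}-\boldsymbol X,\boldsymbol L-\boldsymbol X_r\rangle\le2\sqrt{2r}\,\eta\big(\|\boldsymbol X-\boldsymbol L\|_F+\tau\big).$$

The claim follows because $2\sqrt2<3$. □

*Proof of Theorem 4.* The seed and the summaries take $\widetilde O(k+\mu d)=\widetilde O(Nn^{3/4}r^{1/4}/\varepsilon^{1/2})$ bits. All steps have polynomial cost.

Fix a seed for which Lemma 5 holds. Let $t_*$ be the last scale with $\lambda_{t_*}\ge2\bar\tau$. It exists by (2), and $\lambda_{t_*}<4\bar\tau$.

We show by induction that every scale $t\le t_*$ is accepted and satisfies

$$\|\boldsymbol X-\boldsymbol L_t\|_F\le\lambda_t,\qquad\|\widehat{\boldsymbol X}_t-\boldsymbol X\|_2\le\eta_t.\tag{18}$$

The first inequality holds for $t=0$. Whenever it holds, Lemma 5 shows that decoding returns $\boldsymbol Z_t(\boldsymbol X)$, and Lemma 6 gives the second inequality. For $t'<t$, we then have

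$$\|\widehat{\boldsymbol X}_t-\widehat{\boldsymbol X}_{t'}\|_2\le\eta_t+\eta_{t'}\le2\eta_{t'},$$

so the scale is accepted. If $t<t_*$, Lemma 7 gives

$$\|\boldsymbol X-\boldsymbol L_{t+1}\|_F\le\tau+\varepsilon\lambda_t/12\le\lambda_{t+1},$$

which completes the induction.

Decoding may be incorrect beyond $t_*$. However, the last accepted scale $t$ satisfies $t\ge t_*$. The acceptance test and (18) therefore give $\|\widehat{\boldsymbol X}_t-\boldsymbol X\|_2\le3\eta_{t_*}$. By Lemma 7, the error of the output is at most

$$\tau+9\sqrt r\,\eta_{t_*}=\tau+\varepsilon\lambda_{t_*}/4\le(1+\varepsilon)\bar\tau.\qquad\square$$

## 7 | CONCLUSION

**Memory:** For entries of $O(\log N)$ bits, a deterministic one-pass truncated SVD does not require rows, columns, or blocks. For an $n\times n$ matrix with $r$ and $\varepsilon$ fixed, $\widetilde O(n^{3/2})$ bits suffice in an unknown order, and $\widetilde O(n)$ bits suffice in every known order.

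**Accuracy:** The bound (1) needs no spectral gap, incoherence, or randomness of the order. Its additive term can be made any inverse polynomial in $N$ by choosing a finer precision $u$.

**Optimality:** Every method satisfying (1) needs at least $Nr$ bits, because it must distinguish the $2^{Nr}$ zero–one matrices supported on the first $r$ rows. Theorem 3 is therefore optimal up to logarithmic factors for fixed $\varepsilon$. We prove no stronger lower bound for unknown orders, so the exponent $3/2$ may not be the best possible.

**Computational cost:** Theorems 1–3 use exponential-time searches. Theorem 4 achieves polynomial time with the exponent $7/4$ and a nonexplicit seed. It remains open whether polynomial time is compatible with the exponent $3/2$, and whether a suitable seed can be constructed efficiently.
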